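# The cost of unknown pure variables in latent factor regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In latent factor regression, the coefficient $\beta\in\mathbb R^K$ is identifiable when every factor has pure variables, that is, features that load on it alone. Existing theory allows the pure variables to be unknown and nearly matches the accuracy available when they are known. It assumes, however, that almost pure (quasi-pure) variables are negligible in number. We determine what is possible without this assumption.

Suppose there are $p$ features, at least $m$ pure variables per factor and at most $q$ quasi-pure variables, and that $\|\beta\|_2\le R$. Under polynomial growth conditions, and for $K$ up to order $n/\log(p\vee n)$, we find the minimax rates for one coefficient and for the whole vector, up to constant factors. If $q$ is unrestricted and $p\ge (mK)^{1+c}$, both rates equal $R\sqrt{K\log p/n}$. One coefficient is then as hard to estimate as all of them, and root-$n$ inference is impossible. For one coefficient, the rate with known pure variables is attainable for all $R$ exactly when $q=O(\sqrt m)$. The optimal estimator averages features with deconvolved Fejér weights and allows unknown, heteroscedastic, sub-Gaussian noise.

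We also find the optimal length of an honest confidence interval at Gaussian models with no quasi-pure variables. If only two pure variables per factor are guaranteed, this length increases with the number actually present.

## 1 Introduction

Many studies record a large number of features in order to learn how a response depends on quantities that cannot be measured. The latent factor regression model describes this situation by

$$
Y=Z^\top\beta+\varepsilon,\qquad X=AZ+W. \tag{1}
$$

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. The factor $Z\in\mathbb R^K$ and the errors $\varepsilon$ and $W$ are unobserved, and $A$ and $\beta$ are unknown.

Inference on $\beta$ requires a restriction that fixes the meaning of the coordinates of $Z$. A classical choice is to specify, for each factor, features that measure only that factor (Anderson and Rubin, 1956; Bai and Li, 2012). Bing, Bunea, Ning and Wegkamp (2020) showed that these pure variables need only exist and can be found from the data. Bing, Bunea and Wegkamp (2022), hereafter BBW, developed estimation and inference for $\beta$ on this basis, under the name Essential Regression. This paper determines how much accuracy is lost by not knowing the pure variables.

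### 1.1 A framework for regression with unknown pure variables

Let $I_k$ be the set of pure variables of factor $k$. Let $J_1^k$ be the set of its quasi-pure variables, whose loadings differ from those of a pure variable by $O(\sqrt{\log p/n})$. Formal definitions are in Section 2.

For $\|\beta\|_2\le R$ and $m=\min_k|I_k|$, BBW prove the $\ell_2$ lower bound $(1+R/\sqrt m)\sqrt{K/n}$ by an argument that holds $A$ fixed. They attain it up to a logarithmic factor, and they prove a central limit theorem for each coordinate. With

$$
\bar\rho^2=\sum_{k=1}^K\Big(\frac{|J_1^k|}{|I_k|+|J_1^k|}\Big)^2,
$$

their upper bound requires $m\bar\rho^2=O(1)$, and their limit theorem requires $m\bar\rho^2\log(p\vee n)\to0$. Neither condition is needed for identifiability, and neither belongs to the parameter space of their lower bound. The minimax rate over that space was therefore left undetermined.

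The effect of quasi-pure variables can be large. If the proxy used for $Z_k$ really measures $(1-\vartheta)Z_k\pm\vartheta Z_1$, the coefficient of $Z_1$ moves by about $\vartheta|\beta_k|$. A cross-loading $\vartheta$ of order $n^{-1/2}$ cannot be reliably detected in any one feature. Yet the effects on $\beta_1$ can add over $k$, to as much as $\|\beta\|_1/\sqrt n$. Distortion from ignored cross-loadings is well documented in psychometrics (Asparouhov and Muthén, 2009). The question is how much of it can be removed by pooling features.

### 1.2 Our contributions

**Minimax rates for $\beta$.** Let $q$ bound the number of quasi-pure variables, and define

$$
\Phi=\begin{cases}q/m,&q\le m,\\ \sqrt{q/m},&m<q\le mK,\\ \sqrt K\log^2\dfrac{eq}{mK},&q>mK,\end{cases}
\qquad L=\log\Big(e+\frac{q^2}{m}\Big),\qquad \Psi=\frac{\Phi}{L^{3/2}} . \tag{2}
$$

Theorems 1 and 2 show that the minimax rates for one coefficient and for the whole vector are, respectively,

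$$
r_1=\frac1{\sqrt n}\Big(1+\frac R{\sqrt m}+R\Psi\Big),\qquad
r_2=\sqrt{\frac Kn}\Big(1+\frac R{\sqrt m}\Big)+\frac{R\Psi}{\sqrt n}. \tag{3}
$$

The cost of unknown pure variables is the term $R\Psi/\sqrt n$. It is the same for both losses because it can all fall on one coordinate.

| Setting | One coefficient | Whole vector |
|---|---|---|
| Pure variables known | $1+R/\sqrt m$ | $\sqrt K(1+R/\sqrt m)$ |
| Unknown, $q\lesssim\sqrt m$ | $1+R/\sqrt m$ | $\sqrt K(1+R/\sqrt m)$ |
| Unknown, $q$ unrestricted, $p=2mK$ | $1+R\sqrt K/\log^{3/2}p$ | $\sqrt K(1+R/\log^{3/2}p)$ |
| Unknown, $q$ unrestricted, $p\ge(mK)^{1+c}$ | $R\sqrt{K\log p}$ | $R\sqrt{K\log p}$ |

*Table 1: Minimax rates multiplied by $\sqrt n$, under the assumptions of Section 2.*

**Inference for $\beta$.** Suppose that $m$ pure variables per factor are guaranteed, while the true model has $M\ge m$ per factor and no quasi-pure variables. Theorem 4 shows that the optimal length of an honest interval for $\beta_1$ has order

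$$
r_{\rm CI}=\frac1{\sqrt n}\Big(1+\frac R{\sqrt M}+R\Upsilon\Big),\qquad
\Upsilon^2=K\Big(1-\frac mM\Big)\log\Big(1+\sqrt{\frac M{Km^2}}\Big). \tag{4}
$$

Thus the mere possibility of quasi-pure variables affects inference, even when none is present.

**Relation to earlier work.** The closest technical work is that of Carpentier, Delattre, Roquain and Verzelen (2021). They find the minimax rate for the smallest mean in a Gaussian sequence when many means equal that minimum. The logarithmic factors in (2) originate in their problem. Our moment-matching priors are an explicit version of theirs, and we follow them in locating an edge by the first crossing of a statistic. Related methods for non-smooth functionals are due to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

A scalar error bound for each factor does not suffice here. We need $K$ vertices in $\mathbb R^K$, and even a small bias in uncontaminated groups would accumulate. Our weights control the whole loading vector, receive exactly zero bias from pure variables, and do not require Gaussian noise.

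For one Gaussian location under two-sided contamination, Wang, Chai and Gao (2026) show that adaptation is polynomially costly for confidence intervals. Zhu (2019) proves limits on adaptive inference in factor models with an unknown number of possibly weak factors. Our lower bounds have a different source, since they hold with $K$ known and the factor space revealed.

### 1.3 Organization of the paper

Section 2 states the assumptions, Section 3 constructs the estimators, and Section 4 gives the results. Appendix A proves the lower bounds for estimation. Appendix B contains preliminary lemmas. Appendix C proves the upper bounds, and Appendix D treats confidence intervals.

### 1.4 Notation

We write $[K]=\{1,\dots,K\}$, $e_k$ for the canonical basis vectors, and $A_j$ for row $j$ of $A$, viewed as a column. Bold letters denote data matrices. The standard normal density is $f_0$. For $x\ge0$, set

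$$
\phi(x)=\operatorname{arsinh}^2\sqrt x .
$$

Then $\phi(x)\asymp x$ on $[0,1]$ and $\phi(x)\asymp\log^2(ex)$ on $[1,\infty)$.

Fix an error probability $\alpha\in(0,1/10]$. The constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\alpha$ and the fixed constants of Section 2.

## 2 Modeling assumptions

Fix $\nu,C_{\min},\kappa\in(0,1)$, $C_{\max}>1$, $\sigma,\tau>0$ and $\gamma\ge\sigma\vee\tau\vee\sqrt{C_{\max}}$. Let $\Sigma_Z=\operatorname{Cov}(Z)$ and $I_k=\{j:A_j=\pm e_k\}$.

**Assumption 1.**

- (A0) $\|A_j\|_1\le1$ for all $j$.
- (A1) $|I_k|\ge2$ for all $k$.
- (A2) The eigenvalues of $\Sigma_Z$ lie in $[C_{\min},C_{\max}]$, and $[\Sigma_Z]_{kk}-|[\Sigma_Z]_{kl}|>\nu$ for all $k\ne l$.
- (A3) $A_{kk}\ge1-\nu/(8C_{\max})$ for all $k\in[K]$.

Conditions (A0)–(A2) are those of the parameter space of BBW. Condition (A3) names the factors and fixes their signs, so that $\beta_1$ is well defined. Any model satisfying (A1) meets it after the features are reordered and their signs changed. Our estimators use it only to label their output.

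**Assumption 2.** The variables $Z,\varepsilon,W_1,\dots,W_p$ are independent and centered. The variables $\varepsilon$, $W_j$ and $v^\top Z$, for every unit vector $v$, are $\gamma$-sub-Gaussian.

The variances $\tau_j^2=\mathbb EW_j^2$ are unknown. The *Gaussian model* is the special case $Z\sim N(0,\Sigma_Z)$, $W\sim N(0,\tau^2\mathbf I_p)$ and $\varepsilon\sim N(0,\sigma^2)$.

Let $\delta=C_\delta\sqrt{\log p/n}$. We take $C_\delta$ large enough that the sample covariance matrix of a third of the data is entrywise within $\delta$ of $\operatorname{Cov}(X)$, with probability at least $1-1/p$. The quasi-pure variables are

$$
J_1^k=\{j\notin I_k:|A_{jk}|\ge1-4\delta/\nu\},\qquad J_1=\bigcup_kJ_1^k .
$$

For integers $m\ge2$ and $0\le q\le p-mK$, define

$$
\mathcal S(R,m,q)=\big\{(\beta,\Sigma_Z,A):\ \text{Assumption 1 holds},\ \|\beta\|_2\le R,\ \min_k|I_k|\ge m,\ |J_1|\le q\big\}.
$$

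The class $\mathcal S(R,m)=\mathcal S(R,m,p-mK)$ places no restriction on quasi-pure variables.

**Assumption 3.** We have $K\ge2$, $R\ge1$, $p\ge p_0$, $n\ge p^\kappa$ and $K\log(p\vee n)\le c_0n$, for a sufficiently large constant $p_0$ and a sufficiently small constant $c_0$.

**Assumption 4.** $m+q/K\ge p^\kappa$.

These assumptions allow $p$ to be any fixed power of $n$. For $\mathcal S(R,m)$, Assumption 4 says only that $K\le p^{1-\kappa}$. It is needed solely to obtain the exact logarithmic factors; see Remark 2.

## 3 Estimation of $\beta$

Split the data into three equal parts. When constructing and analyzing the estimators we write $n$ for the size of each part, which changes only constants.

**(1) Groups.** Apply Algorithm 1 of Bing, Bunea, Ning and Wegkamp (2020), with parameter $\delta$, to the sample covariance matrix $\widehat\Sigma$ of the first part. Choose one representative from each set that it returns.

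Let $j_k$ be the representative with the largest absolute sample covariance with $X_k$, and let $\widehat I_k$ be its set. Change signs of features so that $\widehat\Sigma_{kj_k}>0$, and then so that $\widehat\Sigma_{jj_k}>0$ for $j\in\widehat I_k$. Put

$$
G_k=\widehat I_k\setminus\{j_k\},\qquad N_k=|G_k|,\qquad N_*=\min_kN_k,\qquad
\widehat\tau_j^2=(\widehat\Sigma_{jj}-\widehat\Sigma_{jj_k})_+\quad(j\in G_k).
$$

**(2) Scores.** On the second part, compute

$$
h_k=\mathbf X_{\cdot j_k}/\|\mathbf X_{\cdot j_k}\|_2,\qquad y_j=-h_k^\top\mathbf X_{\cdot j}\quad(j\in G_k).
$$

Let $\bar y_k$ be the mean score in $G_k$. Lemma 7 shows that $y_j=\mu_k+\theta_j+\xi_j$, where $\xi_j$ is noise and $\theta_j\asymp\sqrt n\|A_j-e_k\|_1$. The pure variables are thus those whose mean score lies at the left edge $\mu_k$.

**(3) Weights.** If $N_*<p^{\kappa/2}$, use the equal weights $\omega_j=1/N_k$ for $j\in G_k$. Otherwise, for small constants $\eta$ and $c_1$ specified in Appendix C, set

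$$
d=1\vee c_1L,\qquad a=d^{3/2},\qquad \lambda=\eta^2(\log p)^2/a .
$$

Define the entire functions

$$
H(z)=\sin^2\sqrt{az},\qquad F(z)=H(z)/(az).
$$

The function $F$ is a Fejér kernel in the variable $\sqrt z$. It is nonnegative on all of $\mathbb R$, since $H(-x)=-\sinh^2\sqrt{ax}$ for $x\ge0$.

For $f\in\{H,F\}$, let $\widetilde f_j(y)=\int f(y+\mathrm i\widehat\tau_jg)f_0(g)\,dg$. This function is real-valued, and adding imaginary noise in this way undoes Gaussian noise (Stefanski, 1989). Define

$$
\widehat t_k=\min\Big\{t\in a^{-1}\mathbb Z:\ |t-\bar y_k|\le\lambda,\ \sum_{j\in G_k}\widetilde H_j(y_j-t)\le-N_k\Big\},
\qquad
\omega_j=\frac{\widetilde F_j(y_j-\widehat t_k)}{\sum_{i\in G_k}\widetilde F_i(y_i-\widehat t_k)} . \tag{5}
$$

These weights sum to one in each group and may be negative.

**(4) Instrumental variables.** On the third part, form $\bar X_k=\sum_{j\in G_k}\omega_jX_j$ and $U_k=X_{j_k}$. We use $U$ as an instrument for $\bar X$, a classical device in factor analysis (Madansky, 1964).

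Let $T=\lceil\log_2(np)\rceil$, and form disjoint blocks numbered $0,\dots,T+1$. The first and last have size $\lfloor n/3\rfloor$, and the others have size $\lfloor n/(3T)\rfloor$. Write $\widehat{\mathbb E}_t$ for the average over block $t$. With $\widehat S=\widehat{\mathbb E}_0[U\bar X^\top]$ and $\beta^{(0)}=0$, set

$$
\beta^{(t)}=\beta^{(t-1)}+\widehat S^{-1}\widehat{\mathbb E}_t\big[U(Y-\bar X^\top\beta^{(t-1)})\big],\qquad \widehat\beta=\beta^{(T+1)} . \tag{6}
$$

If any step is undefined, the output is zero.

For the $\ell_2$ loss we use a variant $\check\beta$ that limits the total variance. Let $\iota=\kappa/32$. If $K\le e^{5\iota L}$, set $\check\beta=\widehat\beta$. Otherwise, compute a second estimator $\widetilde\beta$ by the same steps, using $d=1$ if $q\le m$ and equal weights if $q>m$. Then let $\check\beta_l$ be the point closest to $\widetilde\beta_l$ in

$$
[\widehat\beta_l-\rho,\ \widehat\beta_l+\rho],\qquad \rho=C_\rho K^{7/20}(1+R/\sqrt m)/\sqrt n, \tag{7}
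$$

where $C_\rho$ is a large constant.

## 4 Statistical guarantees

### 4.1 Minimax lower bounds

**Theorem 1.** *In the Gaussian model, under Assumptions 3 and 4, there are constants $c,c'>0$ such that*

$$
\inf_{\widehat b}\sup_{\mathcal S(R,m,q)}\mathbb P\{|\widehat b_1-\beta_1|\ge cr_1\}\ge c',\qquad
\inf_{\widehat b}\sup_{\mathcal S(R,m,q)}\mathbb P\{\|\widehat b-\beta\|_2\ge cr_2\}\ge c' .
$$

*The infima are over all estimators.*

The proof is in Appendix A. All models used there have $\min_k|I_k|=m$, so they belong to the parameter space of BBW.

The term $R\Psi/\sqrt n$ persists if the statistician is given the pure variables of factor 1, the dominant factor of every feature, and the column space of $\mathbf Z$. It is caused by uncertainty about the pure variables of the *other* factors.

### 4.2 Rates of convergence and optimality

**Theorem 2.** *Under Assumptions 2–4, for every parameter in $\mathcal S(R,m,q)$ and every fixed unit vector $v$,*

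$$
\mathbb P\{|v^\top(\widehat\beta-\beta)|\le Cr_1\}\ge1-\alpha,\qquad
\mathbb P\{\|\check\beta-\beta\|_2\le Cr_2\}\ge1-\alpha .
$$

The proof is in Appendix C.

**Outline of the proof.** The loading vector of $\bar X_k$ differs from $e_k$ by $\sum_j\omega_j(A_j-e_k)$. Pure variables contribute nothing to this sum, whatever their weights.

If the edge were known, a feature of impurity $\theta$ would receive an unnormalized weight with mean close to $F(\theta)$. Its contribution to the scaled bias would have order $\theta F(\theta)\le d^{-3/2}$, uniformly in $\theta$. The deconvolution inflates the variance by a factor $e^{Cd}$, and balancing the two effects gives $d\asymp L$. The choice of $\widehat t_k$ keeps the bias under control even when pure variables are a small minority. Finally, the iteration (6) removes the error of inverting a $K\times K$ matrix.

**Corollary 3.** *Under Assumptions 2–4, the minimax rates over $\mathcal S(R,m,q)$ are $r_1$ and $r_2$. In particular:*

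1. *$r_1\asymp(1+R/\sqrt m)/\sqrt n$ uniformly in $R\ge1$ if and only if $q\lesssim\sqrt m$.*
2. *If $mK\le p^{1-\kappa}$, both minimax rates over $\mathcal S(R,m)$ have order $R\sqrt{K\log p/n}$.*

*Proof.* The first statement combines Theorems 1 and 2. Whenever $\log(q/(mK))\gtrsim\log p$, (2) gives $\Psi\asymp\sqrt{K\log p}$, which proves part 2.

For part 1, we must decide when $m\Psi^2$ is bounded. If $q\le m$, then $m\Psi^2=(q^2/m)/L^3$, which is bounded exactly when $q^2/m$ is. If $q>m$, then $q^2/m\ge p^\kappa/2$. Separating the cases $m\ge p^{\kappa/2}$ and $m<p^{\kappa/2}$ also gives $m\Psi^2\gtrsim\log p$. Hence both quantities diverge with $p$. ∎

**Remark 1.** The estimator $\widehat\beta$ depends on $(R,m,q)$ only through $d$. The proof allows any $d\asymp L$ with $1\le d\le1\vee c_1L$. For $q>m$, one may therefore take a fixed small multiple of $\log p$. In that range $\widehat\beta$ is rate-optimal without knowledge of $R$, $m$ or $q$. We do not claim adaptation in the remaining range.

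**Remark 2.** Without Assumption 4, the rates remain correct up to logarithmic factors. Equal weights give Theorem 2 with $\Psi\log^2p$ in place of $\Psi$, by (12) and Lemma 9. Theorem 1 holds with $\Psi/\log p$ in place of $\Psi$, as shown at the end of Appendix A.1. We have not determined the exact logarithmic factor in this case.

### 4.3 Honest confidence intervals

This section concerns the Gaussian model with known $\tau$. An interval is *honest* over $\mathcal S(R,m)$ if it covers $\beta_1$ with probability at least $1-\alpha$ throughout that class. A parameter in the class is *$M$-clean* if $J_1=\varnothing$ and if $|I_k|=M$ and $A_k=e_k$ for every $k\in[K]$.

We bound the bias through the spread of the scores within groups. The statistic is a thresholded sum of squares, as in sparse quadratic functional estimation (Collier, Comminges and Tsybakov, 2017). Put

$$
N^*=\max_kN_k,\qquad t_0=2\log\Big(1\vee\frac{N^*}{Km^2}\Big),\qquad g(x)=(|x|-\sqrt{t_0})_+,
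$$

$$
Q^2=\sum_k\sum_{j\in G_k}g^2\Big(\frac{y_j-\bar y_k}\tau\Big),\qquad
Q_0^2=\sum_kN_k\int g^2\big(x\sqrt{1-1/N_k}\big)f_0(x)\,dx .
$$

With $z=\sqrt{8/\alpha}$ and $\widehat E=((Q+z)^2-Q_0^2)_+$, define

$$
\widehat B^2=\begin{cases}\big(\frac1{m-1}-\frac1{N^*}\big)_+\widehat E,&t_0=0,\\[2pt] \frac{2\widehat E}{m-1}+2K(t_0+1),&t_0>0.\end{cases}
$$

Let $\widehat\beta^{\rm eq}$ be the estimator (6) with equal weights. For a large constant $C$, our interval is

$$
\widehat\beta^{\rm eq}_1\pm\frac C{\sqrt n}\Big(1+\frac R{\sqrt{N_*}}+R\widehat B\Big). \tag{8}
$$

**Theorem 4.** *Consider the Gaussian model under Assumption 3, and let $2\le m\le M\le p/K$.*

*(a) The interval (8), which does not use $M$, is honest over $\mathcal S(R,m)$. At every $M$-clean parameter, its length is at most $Cr_{\rm CI}$ with probability at least $1-\alpha$.*

*(b) Take any $M$-clean parameter with $\Sigma_Z=\mathbf I_K$ and $|\beta_k|=R/(2\sqrt K)$ for all $k$. At this parameter, every interval that is honest over $\mathcal S(R,m)$ has length at least $cr_{\rm CI}$ with probability at least $0.7$.*

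The proof is in Appendix D.

**Remark 3.** Assumption 1 guarantees only $m=2$. In that case

$$
\Upsilon\asymp(KM)^{1/4}\quad(3\le M\le K),\qquad \Upsilon\asymp\sqrt{K\log(eM/K)}\quad(M>K).
$$

The optimal honest interval therefore becomes longer as $M$ grows, whereas the order $(1+R/\sqrt M)/\sqrt n$ of the Wald length decreases. The reason is that two truly pure variables are easier to hide among many slightly impure ones.

The Wald length is attainable for all $R$ exactly when $M-m\lesssim\sqrt{M/K}$. This does not contradict the limit theorem of BBW. It shows that their condition on $\bar\rho$ supplies information that the data cannot replace.

## Appendix A. Proof of Theorem 1: the minimax lower bounds

### A.1 Main proof of Theorem 1

It suffices to prove a lower bound for each term of (3) separately. Write $\sigma_m=1+R/\sqrt m$.

**Step 1: the terms present when $A$ is known.** This step is a variant of Theorem 2 of BBW. Take $\Sigma_Z=\mathbf I_K$, give each factor $m$ pure variables with positive loadings, and set all other rows to zero.

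Let $\bar X$ be the vector of group means and $\varrho=m/(m+\tau^2)$. For $\|\beta\|_2=R$,

$$
Y\mid X\sim N\big(\varrho\bar X^\top\beta,\ \sigma^2+(1-\varrho)R^2\big).
$$

The Kullback–Leibler divergence between the samples generated by two such vectors is at most $Cn\|\beta-\beta'\|_2^2/\sigma_m^2$.

Let $\beta_k=\pm c\sigma_m/\sqrt n$ for $k<K$, and choose $\beta_K\ge0$ so that $\|\beta\|_2=R$. This is possible because $\sigma_m\le2R$ and $K\le c_0n$. For small $c$, neighboring vertices of this hypercube are at total variation distance at most $1/2$.

The two-point bound gives the rate $\sigma_m/\sqrt n$ for $\beta_1$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), any estimator gets at least $(K-1)/4$ signs wrong in expectation at some vertex. At that vertex it gets at least $(K-1)/8$ wrong with probability at least $1/8$. This gives the rate $\sigma_m\sqrt{K/n}$ in $\ell_2$.

**Step 2: a family of bounds.** We claim that, for a large constant $C_1$ and any integers $s,q'$ with

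$$
1\le s\le K-1,\qquad sq'\le q,\qquad q'\ge C_1\log^2(es),
$$

every estimator satisfies

$$
\sup_{\mathcal S(R,m,q)}\mathbb P\Big\{|\widehat b_1-\beta_1|\ge\frac{cR\sqrt s\,\phi(q'/m)}{\sqrt n\,L^{3/2}}\Big\}\ge\frac38 . \tag{9}
$$

Use Lemma 5 with $\mathcal K=\{2,\dots,s+1\}$. In the base model, each factor in $\mathcal K$ has $N=m+q'$ pure variables and coefficient $R/(2\sqrt s)$. Each other factor has $m$ pure variables and coefficient zero. All remaining rows are zero.

Put $x=q'/m$, $x'=\min(x/4,\sqrt x)$ and $D=\lceil L\rceil+10$. Then $\phi(x')\asymp\phi(x)$ and $\sqrt{\phi(x')}\le\log(2+x)\le D$. Apply Lemma 6 with $x'$ and $D$. It gives measures $\pi_0$ and $\pi_1$ on $[-2\sqrt{\log p},2\sqrt{\log p}]$, with left endpoints $0$ and $-\zeta$, where $\zeta\asymp\phi(x)/L^{3/2}$.

Draw the $sN$ coordinates of $\theta$ independently, either all from $\pi_0$ or all from $\pi_1$. Since $N=m(1+x)$,

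$$
sN\,\chi^2(\pi_1*f_0\,\|\,\pi_0*f_0)\le9smx^2e^{-D}\le9\frac{q^2}me^{-D}\le10^{-3}.
$$

The two product Gaussian mixtures are therefore at total variation distance at most $0.02$.

Next we check that each group has at least $m$ draws at the left endpoint.

- If $x<1$, the number of other draws has mean at most $Nx'\le q'/2$. Chernoff's inequality bounds the failure probability by $e^{-q'/6}$.
- If $x\ge1$, the number of endpoint draws has mean at least $N/(1+x')\ge\max(1.6m,\sqrt{q'}/2)$. The failure probability is at most $e^{-\sqrt{q'}/30}$.

For large $C_1$, all groups succeed with probability at least $0.95$. Condition both priors on this event.

By Lemma 5, the resulting models lie in $\mathcal S(R,m,q)$, since at most $sq'$ of their rows are neither pure nor zero. The two mixtures of data distributions are at total variation distance at most $0.12+Ke^{-n/8}\le1/4$. Under each prior $\beta_1$ is constant, and the two values differ by at least $cR\sqrt s\,\zeta/\sqrt n$. The two-point bound proves (9).

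**Step 3: choice of $s$ and $q'$.** If $q<C_1$, then $\Psi\lesssim m^{-1/2}$ and Step 1 suffices. If $C_1\le q\le m$, take $(s,q')=(1,q)$. If $q>m$, take

$$
s=\min(K-1,\lfloor q/m\rfloor),\qquad q'=\lfloor q/s\rfloor .
$$

Then $q'\ge m\vee\lfloor q/K\rfloor\ge p^\kappa/3$ by Assumption 4. In each case $\sqrt s\,\phi(q'/m)\gtrsim\Phi$, so (9) gives the term $R\Psi/\sqrt n$ for both losses. ∎

For Remark 2, put $m_*=m\vee\lceil C_1\log^2(ep)\rceil$. Take $s=1$ if $q<m_*$ and $s=\min(K-1,\lfloor q/m_*\rfloor)$ otherwise, with $q'=\lfloor q/s\rfloor$. For $q\ge C_1$, these choices are allowed in (9) without Assumption 4. They give $\sqrt s\,\phi(q'/m)\gtrsim\Phi/\log p$.

### A.2 Lemmas used in the proof of Theorem 1

Fix a Gaussian base model $(\beta^0,\mathbf I_K,A^0)\in\mathcal S(R/2,m)$, with factor $Z^0$ and pure sets $I_k^0$. Suppose that $k\in I_k^0$ and that $A_j^0=e_k$ for $j\in I_k^0$.

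Let $\mathcal K\subseteq\{2,\dots,K\}$. For $k\in\mathcal K$, let $\varsigma_k\in\{\pm1\}$ be the sign of $\beta_k^0$, and put $u_k=\varsigma_ke_1-e_k$. Let $\mathbb P_\theta$ be the law of the sample obtained by setting

$$
X_j=Z_k^0+\frac{\tau\theta_j}{2\sqrt n}u_k^\top Z^0+W_j,\qquad j\in I_k^0,\ k\in\mathcal K,
$$

and leaving $Y$ and the other features unchanged.

**Lemma 5.** *Suppose Assumption 3 holds.*

*(a) Suppose $\|\theta\|_\infty\le2\sqrt{\log p}$. Suppose also that, in every group $k\in\mathcal K$, the smallest $\theta_j$ equals $-\zeta\le0$ and is attained at least $m$ times. Then $\mathbb P_\theta$ is a Gaussian model with parameter in $\mathcal S(R,m)$, the features attaining the minimum are pure, and*

$$
\beta_1=\beta_1^0+\frac{\tau\zeta}{2\sqrt n+\tau\zeta}\sum_{k\in\mathcal K}|\beta_k^0| .
$$

*(b) For any two priors on $\theta$, the total variation distance between the mixtures of $\mathbb P_\theta$ exceeds that between the mixtures of $N(\theta,\mathbf I)$ by at most $Ke^{-n/8}$.*

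*Proof.* (a) Put $\vartheta=\tau\zeta/(2\sqrt n)$ and $\vartheta_j=\tau\theta_j/(2\sqrt n)$. Define $Z_k=Z_k^0-\vartheta u_k^\top Z^0$ for $k\in\mathcal K$, and $Z_k=Z_k^0$ otherwise. For $k\in\mathcal K$ and $j\in I_k^0$,

$$
Z_k^0=\frac{Z_k+\vartheta\varsigma_kZ_1}{1+\vartheta},\qquad
X_j-W_j=\frac{1-\vartheta_j}{1+\vartheta}Z_k+\frac{\vartheta+\vartheta_j}{1+\vartheta}\varsigma_kZ_1 .
$$

Both expressions are convex combinations of $Z_k$ and $\varsigma_kZ_1$. Hence every row of the new loading matrix has $\ell_1$ norm at most one, and $X_j$ is pure when $\theta_j=-\zeta$. Condition (A3) holds because $\vartheta+\vartheta_j\lesssim\sqrt{\log p/n}$.

We have $Z=VZ^0$ with $\|V-\mathbf I_K\|_{\rm op}\le\vartheta\sqrt{2K}\lesssim\sqrt{c_0}$. For small $c_0$, the matrix $\Sigma_Z=VV^\top$ satisfies (A2), and $\beta=V^{-\top}\beta^0$ has norm at most $R$. Substituting the expression for $Z_k^0$ into $Y$ gives the formula for $\beta_1$.

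(b) Reveal $\mathbf Z^0$, whose law does not depend on $\theta$. Given $\mathbf Z^0$, the data reduce by sufficiency to independent variables with laws $N(\theta_j,4n/\|\mathbf Z^0u_k\|_2^2)$. Since $\|\mathbf Z^0u_k\|_2^2\sim2\chi_n^2$, all these variances are at least one outside an event of probability $Ke^{-n/8}$. In that case the variables can be generated from $N(\theta,\mathbf I)$ by adding independent noise. ∎

**Lemma 6.** *Let $x>0$, and let $D$ be a positive integer with $\phi(x)\le D^2$. Put $\ell=\sqrt D/e$ and $\zeta=\ell\phi(x)/D^2$. There are probability measures $\pi_0$ on $[0,\ell]$ and $\pi_1$ on $[-\zeta,\ell]$, each with mass at least $1/(1+x)$ at its left endpoint, such that*

$$
\chi^2(\pi_1*f_0\,\|\,\pi_0*f_0)\le\frac{9x^2}{1+x}e^{-D}.
$$

*Proof.* For $0\le i\le D$, let

$$
x_i=\ell\sin^2\frac{i\pi}{2D},\qquad w_i=\prod_{l\ne i}\frac{-\zeta-x_l}{x_i-x_l}.
$$

By Lagrange interpolation, $P(-\zeta)=\sum_iw_iP(x_i)$ for every polynomial $P$ of degree at most $D$. The sign of $w_i$ is $(-1)^i$. Moreover, $w_0\ge1$ and $\sum_iw_i=1$.

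Let $o=\sum_{i\text{ odd}}|w_i|$. Take $P(y)=T_D(1-2y/\ell)$, where $T_D$ is the Chebyshev polynomial. Since $P(x_i)=(-1)^i$, we obtain $1+2o=T_D(1+2\zeta/\ell)$. Therefore

$$
o=\sinh^2\big(D\operatorname{arsinh}\sqrt{\zeta/\ell}\big),\qquad\text{so}\qquad \zeta/\ell\le o\le\sinh^2\big(D\sqrt{\zeta/\ell}\big)=x .
$$

Define

$$
\pi_0=\frac1{1+o}\sum_{i\text{ even}}w_i\delta_{x_i},\qquad
\pi_1=\frac1{1+o}\Big(\delta_{-\zeta}+\sum_{i\text{ odd}}|w_i|\delta_{x_i}\Big).
$$

These probability measures have the required atoms and equal moments up to order $D$. For $r>D$, the difference $\mathfrak m_r$ of their $r$th moments satisfies

$$
|\mathfrak m_r|\le\frac{\zeta^r+2o\ell^r}{1+o}\le\frac{3o\ell^r}{1+o}.
$$

Now use $\pi_0*f_0\ge f_0/(1+o)$ and the identity $\int f_0(y-u)f_0(y-v)/f_0(y)\,dy=e^{uv}$. They give

$$
\chi^2\le(1+o)\sum_{r>D}\frac{\mathfrak m_r^2}{r!}\le\frac{9o^2}{1+o}\sum_{r>D}\Big(\frac{e\ell^2}r\Big)^r\le\frac{9x^2}{1+x}e^{-D}.\qquad∎
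$$

## Appendix B. Preliminaries

Assumptions 1–3 are in force throughout this appendix.

### B.1 Groups and scores

We use Theorem 3 of Bing, Bunea, Ning and Wegkamp (2020) in the following form. Suppose (A0)–(A2) hold, the off-diagonal entries of $\widehat\Sigma-\operatorname{Cov}(X)$ are bounded by $\delta$, and $\delta$ is below a constant determined by $\nu$ and $C_{\max}$. Then their algorithm returns $K$ sets which, after relabeling, satisfy $I_k\subseteq\widehat I_k\subseteq I_k\cup J_1^k$.

Let $\mathcal F$ be the $\sigma$-field generated by the first part of the data, together with $\mathbf Z$ and the representatives in the second part. From now on, rows of $A$ include the sign changes made in step (1).

**Lemma 7.** *There is an event $\mathcal E\in\mathcal F$, of probability at least $1-C/p$, on which the following hold.*

*(a) The groups are correctly labeled and signed. The set $G_k$ consists of $m_k\ge m-1$ pure variables and $q_k\le|J_1^k|$ others. Also $\|A_j-e_k\|_1\lesssim\delta$ for $j\in\widehat I_k$, and $|\widehat\tau_j^2-\tau_j^2|\lesssim\delta$ for $j\in G_k$.*

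*(b) For $j\in G_k$ we have $y_j=\mu_k+\theta_j+\xi_j$, where $\mu_k$ and $\theta_j$ are $\mathcal F$-measurable, $\xi_j=-h_k^\top\mathbf W_{\cdot j}$, and*

$$
\theta_j\asymp\sqrt n\|A_j-e_k\|_1\lesssim\sqrt{\log p},\qquad \|h_k\|_\infty\lesssim\sqrt{\log(np)/n}. \tag{10}
$$

*Given $\mathcal F$, the $\xi_j$ are independent and $\gamma$-sub-Gaussian.*

*Proof.* By the cited theorem and (A0), each selected row is within $C\delta$ of some $\pm e_k$ in $\ell_1$. By (A3), $|\operatorname{Cov}(X_k,Z_l)-[\Sigma_Z]_{kl}|\le\nu/4$. Condition (A2) then shows that step (1) chooses the correct labels and signs. The bound on $\widehat\tau_j$ follows from

$$
\operatorname{Var}(X_j)-\operatorname{Cov}(X_j,X_{j_k})=\tau_j^2+A_j^\top\Sigma_Z(A_j-A_{j_k}).
$$

For (b), apply Bernstein's inequality, sub-Gaussian tail bounds and a union bound. With probability at least $1-C/p$, for all $k$,

$$
\|\mathbf X_{\cdot j_k}\|_2^2\asymp n,\qquad \|\mathbf X_{\cdot j_k}\|_\infty\lesssim\sqrt{\log(np)},\qquad
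\|n^{-1}\mathbf Z^\top\mathbf X_{\cdot j_k}-\Sigma_Ze_k\|_\infty\lesssim\delta .
$$

Thus $w=\mathbf Z^\top h_k$ satisfies $\|w\|_\infty\lesssim\sqrt n$ and, by (A2), $w_k-\max_{l\ne k}|w_l|\gtrsim\sqrt n$.

Put $\mu_k=-w_k$ and $\theta_j=w^\top(e_k-A_j)$. The upper bound on $\theta_j$ is immediate. Since $\sum_{l\ne k}|A_{jl}|\le1-A_{jk}$, we also have

$$
\theta_j\ge\big(w_k-\max_{l\ne k}|w_l|\big)(1-A_{jk})\gtrsim\sqrt n\|A_j-e_k\|_1 .
$$

The last claim holds because no representative belongs to any $G_k$. ∎

### B.2 Deconvolution

In the next lemma, expectations are conditional on $\mathcal F$, on the event $\mathcal E$.

**Lemma 8.** *Let $d\ge1$, $f\in\{H,F\}$, $t\ge0$, $x\ge-t$ and $r\ge1$. Then*

- *(a) $\|\widetilde f_j(x+\xi_j)\|_{L^r}\le e^{2\sqrt{at}+C_rd}$;*
- *(b) $\|(x+t)\widetilde F_j(x+\xi_j)\|_{L^2}\le(1+t)e^{2\sqrt{at}+Cd}$;*
- *(c) $|\mathbb E\widetilde f_j(x+\xi_j)-f(x)|\le e^{2\sqrt{at}+Cd}\sqrt{\log(np)/n}$.*

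*Proof.* For complex $w$, both $|\sin w|$ and $|\sin w/w|$ are at most $e^{|\operatorname{Im}w|}$. Since $x+t\ge0$, for every complex $z$,

$$
\big(\operatorname{Im}\sqrt{x+z}\big)^2=\tfrac12\big(|x+z|-\operatorname{Re}(x+z)\big)\le|z-t|\le t+|z| .
$$

Together with Cauchy's estimate on discs of radius one, this gives

$$
|f^{(l)}(x+z)|\le6e^{2\sqrt{at}}e^{2\sqrt{a(|z|+1)}},\qquad 0\le l\le3. \tag{11}
$$

Because $a=d^{3/2}$, Young's inequality yields $2r\sqrt{a(|z|+1)}\le C_{r,c}\,d+c|z|^2$ for any $c>0$. Hence the last factor in (11) has $L^r$ norm at most $e^{C_rd}$ whenever $|z|$ has bounded sub-Gaussian norm.

Let $z=\xi_j+\mathrm i\widehat\tau_jg$, with $g$ an independent standard normal variable. Jensen's inequality proves (a). Part (b) follows in the same way from

$$
(x+t)F(x+z)=H(x+z)/a+(t-z)F(x+z).
$$

For (c), we use Lindeberg's telescoping argument. The variable $z$ has the law of $\sum_{i\le n}z_i$, where $z_i=-h_{ki}(\mathbf W_{ij}+\mathrm i\widehat\tau_jg_i)$ and the $g_i$ are independent standard normal variables. The summands are independent, and

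$$
\mathbb Ez_i=0,\qquad \mathbb Ez_i^2=h_{ki}^2(\tau_j^2-\widehat\tau_j^2),\qquad \|z_i\|_{L^6}\lesssim|h_{ki}| .
$$

Add them one at a time, expanding $f$ to second order around the preceding partial sum. By (11) and the Cauchy–Schwarz inequality, step $i$ changes the expectation by at most $e^{2\sqrt{at}+Cd}(h_{ki}^2\delta+|h_{ki}|^3)$. Sum over $i$ and use (10). ∎

### B.3 The instrumental variable step

For weights that sum to one in each group, define

$$
\Delta_k=\sum_{j\in G_k}\omega_j(A_j-e_k),\qquad \varpi^2=\max_k\sum_{j\in G_k}\omega_j^2 .
$$

Let $\bar\theta_k$ be the mean of $\theta_j$ over $G_k$. For equal weights, (10) gives

$$
\varpi^2=\frac1{N_*}\le\frac2m,\qquad
n\sum_k\|\Delta_k\|_1^2\lesssim\sum_k\bar\theta_k^2\lesssim\log p\sum_k\frac{q_k^2}{N_k^2}\lesssim(K\wedge\Phi^2)\log p . \tag{12}
$$

**Lemma 9.** *Condition on the first two parts of the data. Suppose that $\mathcal E$ holds, $\varpi\le1$ and $n\sum_k\|\Delta_k\|_2^2\lesssim K\log p$. Then there is a vector $\beta^\circ$ with*

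$$
\|\beta^\circ-\beta\|_b\le2R\Big(\sum_k\|\Delta_k\|_b^2\Big)^{1/2},\qquad b=1,2,
$$

*and the following property. With probability at least $1-1/p$ over block $0$, and conditionally on that block,*

$$
\sup_{\|v\|_2=1}\|v^\top(\widehat\beta-\beta^\circ)\|_{L^4}\lesssim\frac{\sigma_\omega}{\sqrt n},\qquad \sigma_\omega=1+R\varpi .
$$

*Proof.* Write $\bar X=\bar AZ+\bar W$ and $U=A_UZ+W_U$, where row $k$ of $\bar A$ is $e_k+\Delta_k$. Both $\bar A-\mathbf I_K$ and $A_U-\mathbf I_K$ have Frobenius norm at most $C\sqrt{K\log p/n}\le1/2$.

Set $\beta^\circ=\bar A^{-\top}\beta$. Then $\|\beta^\circ\|_2\le2R$ and $\beta-\beta^\circ=\sum_k\beta_k^\circ\Delta_k$, which proves the first claim.

The residual $u=Y-\bar X^\top\beta^\circ=\varepsilon-\bar W^\top\beta^\circ$ is $C\sigma_\omega$-sub-Gaussian and independent of $U$. The vectors $U$ and $\bar X$ are $C$-sub-Gaussian. The matrix $S=\mathbb E[U\bar X^\top]=A_U\Sigma_Z\bar A^\top$ has smallest singular value at least $C_{\min}/4$.

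Apply the concentration bound for sub-Gaussian sample covariance matrices to $(U,\bar X)$ (Vershynin, 2018, Section 4.7). With probability at least $1-1/p$, it gives $\|\widehat S-S\|_{\rm op}\lesssim\sqrt{(K+\log p)/n}$. Fix a block $0$ for which this holds. Then $\|\widehat S^{-1}\|_{\rm op}\lesssim1$.

The error $x_t=\beta^{(t)}-\beta^\circ$ satisfies

$$
x_t=(\mathbf I_K-\widehat S^{-1}S)x_{t-1}+\widehat S^{-1}(\widehat{\mathbb E}_t-\mathbb E)\big[U(u-\bar X^\top x_{t-1})\big],
$$

where $\mathbb E$ holds $x_{t-1}$ fixed. Let $n_t$ be the size of block $t$. Given the past, the inner product of the last term with any unit vector has $L^4$ norm at most $C(\sigma_\omega+\|x_{t-1}\|_2)/\sqrt{n_t}$.

Put $\mathfrak e_t=\sup_{\|v\|_2=1}\|v^\top x_t\|_{L^4}$. Since $\big\|\|x_t\|_2\big\|_{L^4}\le\sqrt K\,\mathfrak e_t$,

$$
\mathfrak e_t\le C\Big(\sqrt{\frac{K+\log p}n}+\sqrt{\frac K{n_t}}\Big)\mathfrak e_{t-1}+\frac{C\sigma_\omega}{\sqrt{n_t}} .
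$$

By Assumption 3, the coefficient of $\mathfrak e_{t-1}$ is at most $1/2$. Also $\varpi\ge p^{-1/2}$, so $\mathfrak e_0\le2\sigma_\omega\sqrt p$. Therefore

$$
\mathfrak e_T\le2^{-T}\mathfrak e_0+C\sigma_\omega\sqrt{T/n}\lesssim\sigma_\omega\sqrt{T/n}.
$$

In the last step, $n_{T+1}\asymp n$ and $(K+\log p)T\lesssim n$. This gives $\mathfrak e_{T+1}\lesssim\sigma_\omega/\sqrt n$. ∎

## Appendix C. Proof of Theorem 2: the rates of convergence

### C.1 Main proof of Theorem 2

We work on $\mathcal E$ and apply Markov's inequality at level $\alpha/10$. The exceptional events below have total probability at most $\alpha$. Put

$$
\sigma_m=1+R/\sqrt m,\qquad \mathsf B=R(m^{-1/2}+\Psi).
$$

We always have $L\le2\log p$. If $q>m$, Assumption 4 also gives $L\ge(\kappa/2)\log p$. If $q\le m$, it gives $N_*\ge m-1\ge p^{\kappa/2}$.

**Step 1: linear functionals.** Suppose first that $N_*<p^{\kappa/2}$, so that the weights are equal. Then $m\le p^{\kappa/2}+1$, and Assumption 4 implies $q/(mK)\ge p^{\kappa/2}/4$. Hence $\Psi\asymp\sqrt{K\log p}$, and we use (12). If $N_*\ge p^{\kappa/2}$, we use Lemma 10 with $d\asymp L$.

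In both cases Lemma 9 applies, with

$$
\sqrt n\|\beta^\circ-\beta\|_2\lesssim\mathsf B,\qquad \sigma_\omega\lesssim1+\mathsf B . \tag{13}
$$

This proves the first assertion.

**Step 2: the $\ell_2$ loss when $K\le e^{5\iota L}$.** Lemma 9 gives $\sqrt n\|\widehat\beta-\beta^\circ\|_2\lesssim\sqrt K\sigma_\omega$. By (12) or Lemma 10(a), $\sqrt K\sigma_\omega\lesssim\sqrt K\sigma_m+\mathsf B$. Combine this with (13).

**Step 3: the $\ell_2$ loss when $K>e^{5\iota L}$.** Now $L\lesssim\log K$ and $\sigma_\omega\lesssim K^{1/10}\sigma_m$. The fourth-moment bound of Lemma 9 and a union bound give

$$
\|\widehat\beta-\beta^\circ\|_\infty\le CK^{1/4}\sigma_\omega/\sqrt n\le\rho .
$$

Let $\widetilde\beta^\circ$ be the vector that Lemma 9 associates with $\widetilde\beta$. Use Lemma 10(c) if $q\le m$, and (12) if $q>m$, to obtain

$$
\sqrt n\|\widetilde\beta-\widetilde\beta^\circ\|_2\lesssim\sqrt K\sigma_m,\qquad
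\sqrt n\|\widetilde\beta^\circ-\beta\|_1\lesssim L^2\mathsf B .
$$

The interval (7) contains $\beta_l^\circ$, so

$$
|\check\beta_l-\beta_l^\circ|\le\min(2\rho,|\widetilde\beta_l-\beta_l^\circ|)
\le\min(2\rho,|\widetilde\beta_l^\circ-\beta_l|)+|\widetilde\beta_l-\widetilde\beta_l^\circ|+|\beta_l-\beta_l^\circ| .
$$

The squares of the first terms on the right sum to at most

$$
2\rho\|\widetilde\beta^\circ-\beta\|_1\lesssim\frac{K^{7/20}(\log K)^2\sigma_m\mathsf B}n\lesssim\frac{K\sigma_m^2+\mathsf B^2}n .
$$

The other two terms have already been bounded in $\ell_2$. Hence $\sqrt n\|\check\beta-\beta\|_2\lesssim\sqrt K\sigma_m+\mathsf B$. ∎

### C.2 Main lemma used in the proof of Theorem 2

**Lemma 10.** *Suppose Assumptions 2–4 hold. Choose first $\eta$ and then $c_1$ sufficiently small. Suppose that $\mathcal E$ holds, $N_*\ge p^{\kappa/2}$ and $1\le d\le1\vee c_1L$. With probability at least $1-\alpha/10$ given $\mathcal F$, the weights (5) satisfy:*

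- *(a) $\varpi^2\le\min\{1,\ Ce^{\iota L}/m,\ Ce^{-5\iota L}(m^{-1}+\Psi^2)\}$;*
- *(b) $n\sum_k\|\Delta_k\|_2^2\lesssim\min\{m^{-1}+\Phi^2/d^3,\ K\log p\}$;*
- *(c) if $q\le m$ and $d=1$, then $\varpi^2\lesssim1/m$ and $n\sum_k\|\Delta_k\|_1^2\lesssim\Phi^2$.*

*Proof.* We condition on $\mathcal F$. Call $t$ a grid point of group $k$ if $\mu_k+t\in a^{-1}\mathbb Z$ and $|t|\le2\lambda$. For $f\in\{H,F\}$, write

$$
f_{j,t}=\widetilde f_j(\theta_j-t+\xi_j),\qquad \bar f_k(t)=\frac1{N_k}\sum_{j\in G_k}f(\theta_j-t).
$$

Since $d\le2c_1\log p$, we have $\lambda\ge\eta^2(2c_1)^{-3/2}\sqrt{\log p}$. By (10), we may take $c_1$ small enough that $1+\max_j\theta_j\le\lambda/4$.

**Step 1: concentration.** Let $r=\lceil48/\kappa\rceil$. At grid points, $2\sqrt{a|t|}\le3\eta\log p$. Apply Lemma 8 with $t\vee0$ in place of $t$. For small $\eta$ and $c_1$, the variables $f_{j,t}$ and $f_{j,t}^2$ have $L^r$ norms at most $p^{\kappa/8}$. Since $n\ge p^\kappa$, the same lemma gives

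$$
|\mathbb Ef_{j,t}-f(\theta_j-t)|\le p^{-\kappa/4}. \tag{14}
$$

By the Marcinkiewicz–Zygmund inequality, the centered group averages of these variables have $L^r$ norms at most $Cp^{-\kappa/8}$. There are $O(p\log^2p)$ pairs $(k,t)$. Markov's inequality and a union bound show that, with probability at least $1-1/p$, for all groups and grid points,

$$
\Big|\frac1{N_k}\sum_jf_{j,t}-\bar f_k(t)\Big|\le p^{-\kappa/16},\qquad
\frac1{N_k}\sum_j(F_{j,t}^2-\mathbb EF_{j,t}^2)\le1,\qquad
\Big|\frac1{N_k}\sum_j\xi_j\Big|\le1 . \tag{15}
$$

We work on this event.

**Step 2: the edge.** The search window in (5), shifted by $-\mu_k$, contains $[0,\lambda/2]$ and lies in $[-2\lambda,2\lambda]$. We have $\bar H_k(t)\le-2$ in each of two cases.

- If $at\ge\phi(3N_k/m_k)$, then $\bar H_k(t)\le1-(m_k/N_k)\sinh^2\sqrt{at}\le-2$, because $H\le1$ on $\mathbb R$.
- If $at\ge a\lambda/4+2$, every summand is at most $-\sinh^2\sqrt2<-2$.

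By (15), $\widehat t_k$ therefore exists, and $t_k=\widehat t_k-\mu_k$ satisfies

$$
\bar H_k(t_k)\le-\tfrac12,\qquad 0<at_k\le\Lambda_k:=3+\min\{\phi(3N_k/m_k),\ a\lambda/4\}. \tag{16}
$$

Here $t_k>0$ because $H\ge0$ on $[0,\infty)$.

**Step 3: bias of the ideal weights.** Define

$$
B_k=\frac{\sum_j\theta_jF(\theta_j-t_k)}{N_k\bar F_k(t_k)} .
$$

The identity $H(x)=axF(x)$ gives

$$
0\le aB_k\bar F_k(t_k)=at_k\bar F_k(t_k)+\bar H_k(t_k).
$$

With (16), this yields both

$$
B_k\le t_k\qquad\text{and}\qquad \bar F_k(t_k)\ge1/(2\Lambda_k). \tag{17}
$$

Next, $F(x)\le F(-t_k)$ for $x\ge-t_k$, and $F(-t_k)\ge1$. Thus, for $\theta\ge0$,

$$
\theta F(\theta-t_k)=t_kF(\theta-t_k)+H(\theta-t_k)/a\le(t_k+1/a)F(-t_k).
$$

At most $q_k$ terms in the numerator of $B_k$ are nonzero, and its denominator is at least $m_kF(-t_k)$. Combining this with (17) gives

$$
B_k\le\min\Big(1,\frac{q_k}{m_k}\Big)\frac{\Lambda_k+1}a\lesssim\frac{\phi(q_k/m_k)}a . \tag{18}
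$$

Since $F\ge0$, we also have $B_k\le\max_j\theta_j\lesssim\sqrt{\log p}$.

**Step 4: size of the weights.** By (15), (17) and $\Lambda_k\lesssim\log^2p$, the denominator in (5) is at least

$$
N_k\bar F_k(t_k)/2\ge N_k/(4\Lambda_k). \tag{19}
$$

Put $\Xi=\max_k\exp\{C_2(\sqrt{\Lambda_k}+d)\}$, where $C_2$ is large and does not depend on $\eta$ or $c_1$. Lemma 8(a), (15) and (19) give $\varpi^2\le\Xi/N_*$.

If $q\le m$, then $N_k/m_k\le3$, so $\Lambda_k\lesssim1$. If $q>m$, then $\sqrt{\Lambda_k}\le2+\eta\log p\le2+2\eta L/\kappa$. In both cases, small $\eta$ and $c_1$ ensure that $\Xi\lesssim e^{\iota L}$.

Since $N_*\ge\max(m/2,p^{\kappa/2})$, we obtain $\Xi/N_*\le\min(1,Ce^{\iota L}/m)$. This proves the first two bounds in (a). For the third, consider two cases.

- If $q\le m$, use $1+m\Psi^2\gtrsim e^L/L^3\gtrsim e^{6\iota L}$.
- If $q>m$, use $\Psi^2\ge L^{-3}$ and $N_*\ge e^{8\iota L}$, which gives

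$$
\Xi/N_*\lesssim e^{-7\iota L}\lesssim e^{-5\iota L}L^{-3}. \tag{20}
$$

Thus all three bounds in (a) hold for $\Xi/N_*$, and hence for $\varpi^2$.

**Step 5: bias of the actual weights.** For $b=1,2$, set

$$
V_{k,b}=\frac{4\Lambda_k\sqrt n}{N_k}\max_t\Big\|\sum_{j\in G_k}(F_{j,t}-\mathbb EF_{j,t})(A_j-e_k)\Big\|_b .
$$

The maximum is over the at most $\Lambda_k+1$ grid points in $(0,\Lambda_k/a]$. Each sum has at most $q_k$ nonzero terms, which are independent and centered. By (10) and Lemma 8(b), for large $C_2$,

$$
\mathbb EV_{k,2}^2\le\Xi q_k/N_k^2,\qquad \mathbb EV_{k,1}^2\le\Xi q_k^2/N_k^2 . \tag{21}
$$

Split $F_{j,t}$ into $F(\theta_j-t)$, its bias and its centered part, and evaluate at $t=t_k$. By (10) and (19), the first piece contributes at most $CB_k$ to $\sqrt n\|\Delta_k\|_b$. By (14), the second contributes at most

$$
C\Lambda_k\frac{q_k}{N_k}p^{-\kappa/4}\sqrt{\log p}\le\frac{q_k}{aN_k}.
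$$

The third contributes at most $V_{k,b}$. Using (18), we conclude that

$$
\sqrt n\|\Delta_k\|_b\le C\min\{\phi(q_k/m_k)/a,\ \sqrt{\log p}\}+V_{k,b}. \tag{22}
$$

We next sum over $k$. Since $\sum_kq_k/m_k\le2q/m$, we have $\sum_k\phi^2(q_k/m_k)\lesssim\Phi^2$. In the three regimes of (2), this follows respectively from $\phi^2(x)\le x^2$, from $\phi^2(x)\lesssim x$, and from Jensen's inequality for the concave function $\log^4(e^3+x)$.

By (21),

$$
\sum_k\mathbb EV_{k,2}^2\le\frac\Xi{N_*}\min\Big(\frac{2q}m,K\Big)\lesssim\min(m^{-1}+\Psi^2,\ K).
$$

The last inequality uses Step 4, and in particular (20) when $q>m$. Since $\Psi^2\le\Phi^2/d^3$, Markov's inequality and (22) prove (b).

Finally, if $q\le m$ and $d=1$, then $\Xi\lesssim1$. Hence $\varpi^2\lesssim1/m$ and $\sum_k\mathbb EV_{k,1}^2\lesssim(q/m)^2$. Part (c) follows from (22). ∎

## Appendix D. Proof of Theorem 4: honest confidence intervals

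### D.1 Proof of part (a)

**Step 1: concentration.** Condition on $\mathcal F$ and work on $\mathcal E$. The variables $\xi_j/\tau$ are independent standard normal, and $Q$ is a 1-Lipschitz function of them. The Gaussian Poincaré inequality gives $\operatorname{Var}Q\le1$, so $\mathbb E(Q-\sqrt{\mathbb EQ^2})^2\le2$. With probability at least $1-\alpha/4$,

$$
|Q-\sqrt{\mathbb EQ^2}|\le z . \tag{23}
$$

On this event, $\widehat E\ge E:=\mathbb EQ^2-Q_0^2$.

**Step 2: coverage.** Put $x_j=(\theta_j-\bar\theta_k)/\tau$ for $j\in G_k$, and let $g_k\sim N(0,1-1/N_k)$. Then

$$
E=\sum_k\sum_{j\in G_k}\mathbb E\big[g^2(x_j+g_k)-g^2(g_k)\big].
$$

In each group the $x_j$ sum to zero, and at least $m-1$ of them equal $-\bar\theta_k/\tau$.

If $t_0=0$, then $E=\sum_jx_j^2$. Apply the Cauchy–Schwarz inequality to $(x_j)_{j\in G_k}$ and the centered indicator of $m-1$ pure variables. It gives

$$
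\frac{\bar\theta_k^2}{\tau^2}\le\Big(\frac1{m-1}-\frac1{N_k}\Big)\sum_{j\in G_k}x_j^2 .
$$

If $t_0>0$, each summand of $E$ is nonnegative, because $g^2$ is even and convex. By Jensen's inequality it is also at least $g^2(x_j)-1\ge x_j^2/2-t_0-1$. Keeping only $m-1$ pure variables from each group gives

$$
E\ge(m-1)\sum_k\Big(\frac{\bar\theta_k^2}{2\tau^2}-t_0-1\Big).
$$

In both cases, $\sum_k\bar\theta_k^2\le\tau^2\widehat B^2$ on the event (23). Display (12), Lemma 9 and Markov's inequality now show that (8) covers $\beta_1$ with probability at least $1-\alpha$.

**Step 3: length.** At an $M$-clean parameter, on $\mathcal E$, all $\theta_j$ vanish and $N_k=M-1$. Thus $\mathbb EQ^2=Q_0^2$, and (23) gives $\widehat E\lesssim Q_0+1$. Since $f_0(\sqrt{t_0}+x)\le e^{-t_0/2}f_0(x)$ for $x\ge0$, we have $Q_0^2\le KN^*e^{-t_0/2}$.

If $t_0=0$, then $M-1\le Km^2$, and

$$
\widehat B^2\lesssim\frac{M-m}{mM}\sqrt{KM}\asymp\Upsilon^2 .
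$$

If $t_0>0$, then $Q_0\le Km$ and $M\ge4m$. Hence $\widehat B^2\lesssim K(1+t_0)\asymp\Upsilon^2$. ∎

### D.2 Proof of part (b)

Let $\mathbb P_0$ be the law of the data at the given parameter. Consider a mixture of models in $\mathcal S(R,m)$ that share a value $\beta_1'$, and suppose it is within total variation distance $0.1$ of $\mathbb P_0$. An honest interval then contains both $\beta_1$ and $\beta_1'$ with $\mathbb P_0$-probability at least $0.9-2\alpha\ge0.7$. It suffices to find such a mixture for each term of (4).

**Step 1: the first two terms.** For the term $n^{-1/2}$, shift $\beta_1$ by $c/\sqrt n$. Even with $\mathbf Z$ revealed, the Kullback–Leibler divergence is only $c^2/(2\sigma^2)$.

For the other terms, change the signs of features so that all pure loadings are positive. Apply Lemma 5 to the given model with $\mathcal K=\{2,\dots,K\}$. A common group minimum $-\zeta$ changes $\beta_1$ by at least $cR\sqrt K\zeta/\sqrt n$.

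The deterministic choice $\theta_j=-0.1/\sqrt{KM}$ has $\|\theta\|_2\le0.1$. It gives the term $R/\sqrt{Mn}$.

**Step 2: the term involving $\Upsilon$.** We may assume $M>m$. We use a centered version of the random subset prior from signal detection (Baraud, 2002). Independently in each group $k\ge2$, draw a uniformly random subset $S_k$ of size $m$, and set

$$
\theta_j=-v\big(\mathbf 1\{j\in S_k\}-m/M\big).
$$

The group minimum is attained $m$ times, with $\zeta=v(1-m/M)$.

Let $r=\min(m,M-m)$. For two independent draws $\theta$ and $\theta'$, each group contributes $v^2(|S_k\cap S_k'|-m^2/M)$ to $\theta^\top\theta'$. Passing to complements if necessary, this has the law of $v^2(\mathsf H-r^2/M)$, where $\mathsf H$ is the overlap of two random subsets of size $r$.

By Hoeffding (1963, Theorem 4), the moment generating function of $\mathsf H$ is at most that of a Binomial$(r,r/M)$ variable. The divergence between the Gaussian mixture and $N(0,\mathbf I)$ therefore satisfies

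$$
1+\chi^2=\mathbb Ee^{\theta^\top\theta'}\le\exp\Big\{\frac{Kr^2}M(e^{v^2}-1-v^2)\Big\}\le\exp\Big\{\frac{Kr^2}M(e^{v^2}-1)^2\Big\}.
$$

Choose $v^2=\log\big(1+0.1\sqrt{M/(Kr^2)}\big)$. Then $v\le\sqrt{\log p}$ and $\chi^2\le e^{0.01}-1$. Lemma 5 gives the required mixture, and

$$
K\zeta^2\asymp K\Big(1-\frac mM\Big)^2\log\Big(1+\sqrt{\frac M{Kr^2}}\Big).
$$

It remains to compare this quantity with $\Upsilon^2$.

- If $M\ge2m$, then $r=m$ and $K\zeta^2\asymp\Upsilon^2$.
- If $M<2m$ and $Kr^2\ge M$, both quantities have order $r\sqrt K/M^{3/2}$.
- If $M<2m$ and $Kr^2<M$, then $\Upsilon^2\le2/M$, and Step 1 already suffices. ∎
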